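# Uniqueness and Multiplicity of Limit Cycles in a Competitive Multivirus SIS Model with Socially Reinforced Distancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catalano, Paarporn and Gracy observed oscillations in their competitive bi-virus model after adding a coordination term to the social distancing game. We ask whether a second virus can increase the number of oscillatory regimes. For any number of viruses, every interior trajectory approaches an invariant surface occupied only by the dominant viruses, those with the largest reproduction number. If these share one healing rate, as is the case for generic parameters, each surface carries at most one limit cycle, and it is hyperbolic. Suppose next that the dominant viruses persist when no susceptible individual distances and die out when all do. If they have $m$ distinct healing rates, then suitable behavioral parameters give at least $m$ nested limit cycles on one surface. If the rates are sufficiently far apart, suitable parameters give at least $2m-1$, of which $m$ are stable. In this regime, therefore, uniqueness holds for all behavioral parameters exactly when $m=1$.

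**Relevance to Life Sciences.** Conformity can turn an endemic state into recurring outbreaks. In the model studied here, a single dominant virus has at most one isolated outbreak pattern. Viruses with equal reproduction numbers but very different infectious periods can have several stable patterns, so that the size of the outbreaks depends on the history of the population.

**Mathematical Content.** We reduce the model to a family of planar systems. Uniqueness follows from a Liénard transformation and a formula for the Floquet exponent. Multiplicity follows from a Melnikov function whose limit, for separated healing rates, is a spline of fractional degree.

## 1. Introduction

Explaining why infections return in waves is a long-standing task of mathematical epidemiology. Once a model is known to oscillate, the next question is how many oscillations it admits. If there is only one, its amplitude and period are determined by the parameters. If there are several, a temporary intervention can change the size of all later outbreaks.

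Competition between viruses seems an unlikely source of such multiplicity. In simple well-mixed models, the virus with the largest reproduction number excludes the others [2]. A tie produces a line of equilibria and a conserved quantity [10]. Even on networks, the classic bi-virus susceptible-infected-susceptible (SIS) model has no attracting limit cycle [14].

Human behavior does produce oscillations. Ye et al. [15] found them in simulations of a game with social influence. Frieswijk et al. [5] analyzed a planar version with one virus and perfect protection. Under several parameter inequalities, their Theorem 2 gives convergence to a periodic solution. It does not assert that this solution is unique, and they support global stability of the interior equilibrium only by simulation. Coexisting cycles have been computed numerically in models with awareness [9], vaccination norms [13] and interacting strains [6].

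Catalano, Paarporn and Gracy [3] coupled two competing SIS viruses to replicator equations for social distancing. In [3, Section 9.2] they added a coordination term and reported apparent limit cycles, for both equal and unequal reproduction numbers. The present paper asks: *can the second virus change the number of limit cycles?* We show that it can, but only if the reproduction numbers agree and the healing rates differ. The healing rates are equal in the oscillating examples of [3], so the effect cannot appear there.

### Paper Contributions

Let $R>1$ be the largest reproduction number, and let $m$ be the number of distinct healing rates among the viruses attaining it. Let $q$ be the factor by which distancing scales contacts. We call the limiting invariant surfaces *leaves*.

i) If $m=1$, each leaf has at most one limit cycle, and it is hyperbolic. It is stable if $qR\le1$ (Theorem 3.2).

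ii) Suppose that one virus is dominant, $qR<1$, and the perceived risk exceeds an explicit threshold. Then one inequality decides between convergence of all interior trajectories to an equilibrium and convergence of almost all of them to a unique cycle (Theorem 4.1). The planar case with $q=0$ gives uniqueness and global stability in the model of [5].

iii) If $qR<1$, then for arbitrary healing rates there are behavioral parameters giving at least $m$ limit cycles on one leaf (Theorem 5.2).

iv) If $qR<1$ and the healing rates are sufficiently separated, there are behavioral parameters giving at least $2m-1$ limit cycles on one leaf, $m$ of them stable (Theorem 5.5). In particular, the bi-virus model can have three.

v) Each hyperbolic stable cycle, together with its continuations to nearby leaves, attracts an open set of initial states. If the tie is broken by a small amount $\varepsilon$, these states remain near the cycle for a time at least of order $1/\varepsilon$ (Proposition 6.1).

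Liénard transformations are a standard route to uniqueness in population models [11, 1]. Lemma 3.1 is a version of Zhang Zhifen's theorem [16] and uses her comparison of nested arcs. We prove it in full because we need hyperbolicity, on a strip.

### Paper Outline

Section 2 gives the model and its planar reduction. Section 3 proves uniqueness, and Section 4 proves the global result. Section 5 constructs multiple cycles, whose stability in the full system is treated in Section 6. Section 7 contains examples and Section 8 concludes.

### Notation

We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. Periodic orbits are nonconstant, and a limit cycle is an isolated periodic orbit. The multiplier of a periodic orbit of a planar field $X$ is $\exp\oint\operatorname{div}X\,dt$. The orbit is hyperbolic if its multiplier differs from $1$. Standard planar theory is used as in [12].

## 2. Model

A well-mixed population hosts $n$ competing viruses. The fraction infected with virus $i$ is $y_i$, and $s=1-\sum_i y_i$ is the susceptible fraction. Virus $i$ has spreading rate $\beta_i$ and healing rate $\delta_i$. The proportion who distance is $z_S$ among the susceptible and $z_i$ among those infected with virus $i$. A group in which a proportion $z$ distances has its contacts scaled by
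$$w(z)=1-(1-q)z .$$

### 2.1. Payoff functions

A susceptible individual receives $-c_D+r^\top y$ for distancing and $-r^\top y+\kappa(1-z_S)$ otherwise. Here $c_D$ is the cost of distancing, $r_i$ is the perceived risk of virus $i$, and $\kappa$ is the strength of coordination. An individual infected with virus $i$ pays $c_D$ for distancing and $c_i$ otherwise. We call $r,c_D,\kappa$ the *behavioral parameters*.

**Assumption 1.** The constants $\beta_i,\delta_i,r_i,c_i,c_D,\kappa$ are positive, $c_i\ne c_D$ for all $i$, and $0\le q<1$.

### 2.2. Coupled evolutionary dynamics

The epidemic and replicator equations are
$$
\begin{aligned}
\dot y_i&=y_i\big(\beta_i\,s\,w(z_S)\,w(z_i)-\delta_i\big),\\
\dot z_S&=z_S(1-z_S)\big(2r^\top y-c_D-\kappa(1-z_S)\big),\\
\dot z_i&=z_i(1-z_i)(c_i-c_D).
\end{aligned}\tag{2.1}
$$
The state space $\Gamma=\{y\ge0,\ s\ge0\}\times[0,1]^{n+1}$ and its interior are positively invariant. The system in [3, Section 9.2] is the case $n=2$, $\kappa=1$. Rescaling time reduces any $\kappa$ to $1$ without changing reproduction numbers or ratios of healing rates.

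Let $z_i^*=1$ if $c_i>c_D$, and $z_i^*=0$ otherwise. Define
$$R_i=w(z_i^*)\beta_i/\delta_i,\qquad R=\max_iR_i,\qquad \mathcal M=\{i:R_i=R\}.$$
The viruses in $\mathcal M$ are *dominant*, and $m$ is the number of distinct values of $\delta_i$ with $i\in\mathcal M$.

**Assumption 2.** $R>1$.

For $\eta\in(0,\infty)^{\mathcal M}$, the *leaf* $\Sigma_\eta$ consists of the states with $s>0$, $0<z_S<1$, $z_i=z_i^*$ for all $i$, and
$$y_i=\eta_ie^{\delta_iu}\quad(i\in\mathcal M),\qquad y_i=0\quad(i\notin\mathcal M)$$
for some $u\in\mathbb R$. Leaves are positively invariant. With $z=z_S$ and $v=\ln\frac z{1-z}$, the dynamics on $\Sigma_\eta$ are
$$
\begin{aligned}
\dot u&=R\,w(z)\Big(1-\sum_{i\in\mathcal M}\eta_ie^{\delta_iu}\Big)-1,\\
\dot v&=2\sum_{i\in\mathcal M}r_i\eta_ie^{\delta_iu}-c_D-\kappa(1-z).
\end{aligned}\tag{2.2}
$$
If only one virus is dominant, there is only one leaf. The following lemma is the usual competitive exclusion argument; compare [2, 10].

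**Lemma 2.1.** *Consider system (2.1) under Assumptions 1 and 2. Every trajectory in $\operatorname{int}\Gamma$ has its $\omega$-limit set in the closure of one leaf.*

*Proof.* Each $z_i$ tends to $z_i^*$ exponentially. Put $u(t)=\int_0^t(Rs\,w(z_S)-1)\,dt'$. Then
$$\frac1{\delta_i}\frac{d}{dt}\ln y_i=\frac{R_i}{R}\,\dot u-\Big(1-\frac{R_i}R\Big)+O(|z_i-z_i^*|),\tag{2.3}$$
and the last term is integrable. For $i\in\mathcal M$, it follows that $y_ie^{-\delta_iu}$ has a positive limit $\eta_i$. Since $y_i\le1$, the function $u$ is bounded above. Hence (2.3) gives $y_i\to0$ for $i\notin\mathcal M$. ∎

We call a periodic orbit on a leaf a *wave*. Until Section 6, hyperbolicity and stability of a wave refer to its leaf.

| Dominant viruses | Further conditions | Limit cycles on a leaf | Result |
|---|---|---|---|
| One healing rate | None | At most $1$ | Theorem 3.2 |
| One virus | $qR<1$ and (4.1) | $0$ or $1$, by an explicit test | Theorem 4.1 |
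| $m$ healing rates | $qR<1$, suitable $r,c_D,\kappa,\eta$ | At least $m$ | Theorem 5.2 |
| $m$ well-separated rates | $qR<1$, suitable $r,c_D,\kappa,\eta$ | At least $2m-1$ | Theorem 5.5 |

*Table 1. Summary of the results, under Assumptions 1 and 2.*

## 3. The case where the dominant viruses share a healing rate

Suppose that all dominant viruses have healing rate $\delta$. On a leaf, the total prevalence, written $y$ in this section and the next, satisfies
$$\dot y=y\big(b(1-y)w(z)-\delta\big),\qquad \dot z=z(1-z)\big(\rho y-C(z)\big),\tag{3.1}$$
where
$$b=R\delta,\qquad \rho=\frac{2\sum_{\mathcal M}r_i\eta_i}{\sum_{\mathcal M}\eta_i},\qquad C(z)=c_D+\kappa(1-z).$$
Define the quadratic polynomials
$$g(z)=\delta-b\,w(z)\Big(1-\frac{C(z)}\rho\Big),\qquad T(z)=\delta-b\,w(z)+\kappa z(1-z).\tag{3.2}$$
The first is strictly convex and the second is strictly concave.

The equilibria in $(0,1)^2$ are the points $(C(z)/\rho,z)$ with $g(z)=0$ and $0<z<1$. The Jacobian at such a point has trace $T(z)$ and determinant $\rho yz(1-z)g'(z)$. When $g$ has real roots $z_-<z_+$, we write $T_\pm=T(z_\pm)$, even if $z_-\le0$.

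We need the following lemma on Liénard systems.

**Lemma 3.1.** *Let $F,g$ be smooth on an open interval $J\ni0$, and put $f=F'$. Assume that $xg(x)>0$ for $x\ne0$, that $g'(0)>0$, and that $f(0)<0$. Suppose that*
$$\dot x=e^U-F(x),\qquad \dot U=-g(x)\tag{3.3}$$
*has a periodic orbit in $J\times\mathbb R$.*

*i) Some periodic orbit satisfies $\oint f\,dt\ge0$.*

*ii) If $\phi=f/g$ is strictly increasing on each component of $J\setminus\{0\}$, then the periodic orbit is unique and $\oint f\,dt>0$.*

*Proof of statement i).* Every periodic orbit surrounds an equilibrium. The only candidate is $(0,U^*)$ with $e^{U^*}=F(0)$, and it is a source. An orbit leaving this source lies inside every periodic orbit. By the Poincaré–Bendixson theorem it spirals out to a periodic orbit $\gamma_1$. Thus $\gamma_1$ is the innermost periodic orbit, and its multiplier $\exp(-\oint f\,dt)$ is at most $1$.

*Proof of statement ii).* Let $\gamma_2$ be any periodic orbit. Write $P_\sigma=(0,U^*-\sigma)$ for $\sigma>0$, and let $P_{\sigma_j}\in\gamma_j$, so that $\sigma_1\le\sigma_2$. Choose $\sigma_0<\sigma_1$ close to $\sigma_1$, with $P_{\sigma_0}$ on the spiral.

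For $\sigma\in[\sigma_0,\sigma_2]$, the forward orbit of $P_\sigma$ traces an arc $\mathcal C^-_\sigma$ in $x<0$, and the backward orbit traces an arc $\mathcal C^+_\sigma$ in $x>0$. They return to $x=0$ at heights $U^-(\sigma),U^+(\sigma)>U^*$. Near $\gamma_1$ this follows by continuity. Between $\gamma_1$ and $\gamma_2$, a half-orbit that never returned would have monotone $U$ and would accumulate on an equilibrium, and that annulus contains none.

The arcs on each side are nested graphs over $U$. Since $\ddot x=-e^Ug$ whenever $\dot x=0$, each arc has exactly one turning point, which we call its tip. The abscissas $x^\pm(\sigma)$ of the tips are continuous, and $|x^\pm(\sigma)|$ increases with $\sigma$.

For a constant $\lambda$, set
$$\Lambda^\pm(\sigma)=\int_{\mathcal C_\sigma^\pm}(f-\lambda g)\,dt,\qquad\Lambda=\Lambda^++\Lambda^-,$$
with both arcs traversed in forward time. On each side, $(f-\lambda g)/|g|$ is strictly increasing in $|x|$ and tends to $-\infty$ as $x\to0$. This has two consequences.

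(A) If $f-\lambda g\le0$ at the tip of $\mathcal C^\pm_\sigma$, then $\Lambda^\pm(\sigma)<0$.

(B) If $f-\lambda g\ge0$ at that tip, then $\Lambda^\pm(\sigma')>\Lambda^\pm(\sigma)$ for all $\sigma'>\sigma$.

Statement (A) is immediate. For (B), let $x_0$ be the zero of $f-\lambda g$ on that side. Between $0$ and $x_0$, each arc has an upper branch with $e^U>F$ and a lower branch with $e^U<F$. The speed $|\dot x|=|e^U-F|$ is larger on the corresponding branch of the outer arc. The integrand is negative, so this part of the integral is strictly larger for the outer arc. Beyond $x_0$, write $dt=|dU|/|g|$. The integrand $(f-\lambda g)/|g|$ is nonnegative there, and the outer arc covers a larger range of $U$ at larger $|x|$. This proves (B).

We now choose $\lambda$. The function $\phi(x^+(\sigma))$ increases and $\phi(x^-(\sigma))$ decreases.

- If they meet at some $\sigma^*$, let $\lambda$ be their common value. Then (A) applies on both sides for $\sigma\le\sigma^*$, and (B) applies for $\sigma\ge\sigma^*$.
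- If the first is always larger, take $\lambda=\phi(x^+(\sigma_0))$. Then (B) always applies.
- If the first is always smaller, take $\lambda=\phi(x^+(\sigma_2))$. Then (A) always applies.

In every case,
$$\Lambda(\sigma)\ge0\quad\Longrightarrow\quad\Lambda(\sigma')>0\ \text{ for all }\sigma'\in(\sigma,\sigma_2].\tag{3.4}$$

Let $\Xi$ be a primitive of $(e^U-e^{U^*})e^{-\lambda U}$. For the field $X$ of (3.3),
$$\operatorname{div}(e^{-\lambda U}X)=-e^{-\lambda U}(f-\lambda g).\tag{3.5}$$
Liouville's formula, applied to the weighted flux through $x=0$, gives
$$\frac d{d\sigma}\,\Xi(U^\pm(\sigma))=|\Xi'(U^*-\sigma)|\,e^{\pm\Lambda^\pm(\sigma)}.$$
So the derivative of $D=\Xi(U^+)-\Xi(U^-)$ has the sign of $\Lambda$.

The spiral moves outward and $\Xi$ increases on $U>U^*$, so $D(\sigma_0)<0$. Also $D(\sigma_1)=D(\sigma_2)=0$. Hence $\Lambda>0$ somewhere in $(\sigma_0,\sigma_1)$, and (3.4) gives $\Lambda>0$ on $[\sigma_1,\sigma_2]$. Therefore $\sigma_2=\sigma_1$. Finally, $\oint g\,dt=0$, so $\oint f\,dt=\Lambda(\sigma_1)>0$. ∎

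The monotonicity of $\phi$ need not hold for our model. The point of our first main result is that, when $T_+\neq0$, the existence of a periodic orbit forces it.

**Theorem 3.2.** *Consider system (2.1) under Assumptions 1 and 2, with $m=1$. Each leaf carries at most one limit cycle, and any such cycle is hyperbolic. More precisely, if a leaf carries a wave, then $g$ has real roots $z_-<z_+$ with $0<z_+<1$, and one of the following holds.*

*i) $T_-<0<T_+$, and the wave is unique, hyperbolic and stable.*

*ii) $T_+<0<T_-$, and the wave is unique, hyperbolic and unstable.*

*iii) $T_-=T_+=0$, and no wave is isolated.*

*If $qR\le1$, only i) is possible.*

*Proof.* Choose functions $\Theta$ and $x$ on $(0,1)$ with
$$\Theta'(z)=\frac{b\,w(z)}{\rho z(1-z)},\qquad x'(z)=\frac{e^{\Theta(z)}}{z(1-z)},$$
and put $U=\ln(\rho y)+\Theta(z)$. Then $(x,U)$ are coordinates on $(0,\infty)\times(0,1)$, and (3.1) gives
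$$\dot x=e^U-Ce^\Theta,\qquad \dot U=b(1-y)w-\delta+\frac{bw}{\rho}(\rho y-C)=-g.$$
Regarding functions of $z$ as functions of $x$, we obtain (3.3) with $F=Ce^\Theta$ and
$$f=\frac{dF}{dx}=\frac{bwC}\rho-\kappa z(1-z)=g-T.$$

*Location of waves.* At an extremum of $z$ on a wave, $\dot x=0$ and $\ddot x=-e^Ug$. Moreover $g\ne0$ there, because the point is not an equilibrium. So $g(z_{\min})<0<g(z_{\max})$, and therefore
$$z_-<z_{\min}<z_+<z_{\max}.$$
Normalize $x(z_+)=0$, and let $J$ be the image of $(\max(z_-,0),1)$. All waves lie in $J\times\mathbb R$, where $g$ satisfies the hypotheses of Lemma 3.1.

*The Floquet exponent.* Let a wave have period $\tau$, and let $\bar z$ be the time average of $z$. Since $\oint g\,dt=0$, Jensen's inequality gives $g(\bar z)<0$. Thus $\bar z=\theta z_-+(1-\theta)z_+$ with $0<\theta<1$. The polynomial $T$ differs by a constant multiple of $g$ from its affine interpolant at $z_\pm$. Consequently,
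$$-\frac1\tau\oint f\,dt=\frac1\tau\oint T\,dt=\theta T_-+(1-\theta)T_+.\tag{3.6}$$
Partial fractions also give
$$\phi=\frac fg=\text{const}-\frac{a_-}{z-z_-}-\frac{a_+}{z-z_+},\qquad a_\pm=\frac{T_\pm}{g'(z_\pm)},\tag{3.7}$$
where $g'(z_-)<0<g'(z_+)$.

*Suppose $T_+>0$.* Then $f<0$ at $x=0$. Lemma 3.1 i) and (3.6) force $T_-<0$. So $a_\pm>0$, and $\phi$ increases on both sides of $x=0$. Lemma 3.1 ii) gives statement i).

*Suppose $T_+<0$.* The substitution $(x,t)\mapsto(-x,-t)$ preserves the form (3.3). It replaces $f,g,\phi$ by $-f(-x),-g(-x),\phi(-x)$. Lemma 3.1 i) and (3.6) now force $T_->0$. So $a_\pm<0$, and $\phi(-x)$ increases on both sides. Lemma 3.1 ii) gives statement ii).

*Suppose $T_+=0$.* Then $\phi$ is regular at $z_+$; let $\lambda$ be its value there. By (3.7), $f-\lambda g$ is a nonzero constant times $T_-(z-z_+)^2$. If $T_-\ne0$, then (3.5) and Dulac's criterion exclude periodic orbits. So $T_-=0$, and $e^{-\lambda U}X$ is Hamiltonian. This gives statement iii).

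Finally, $T(1)=\delta(1-qR)$. If $qR\le1$ and $T_-\ge0$, strict concavity gives $T_+>0$. This excludes ii) and iii). ∎

**Remark 3.3** (Epidemiological interpretation). On a wave of (3.1), averaging $\dot v=\rho y-C(z)$ gives $\rho\bar y=C(\bar z)$. Since $\bar z<z_+$, a wave has less distancing and more infection, on average, than the equilibrium it surrounds.

## 4. Stability analysis for a single dominant virus

In this section and the next, distancing by all susceptible individuals is assumed to eradicate every virus. This holds in the oscillating examples of [3].

**Assumption 3.** $qR<1$.

We use a standard property of the $\omega$-limit set $\Omega$ of a bounded trajectory [4, 7]. It is compact, connected and invariant, and the flow restricted to $\Omega$ has no nonempty attractor other than $\Omega$.

**Theorem 4.1.** *Consider system (2.1) under Assumptions 1–3. Suppose that virus $1$ is the only dominant virus and that*
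$$2r_1(1-1/R)>c_D+\kappa.\tag{4.1}$$
*Then the leaf contains exactly one equilibrium $\mathbf e$, at which $z_S=z_+$.*

*i) If $T_+\le0$, every trajectory in $\operatorname{int}\Gamma$ converges to $\mathbf e$.*

*ii) If $T_+>0$, there is exactly one wave $\gamma$. Every trajectory in $\operatorname{int}\Gamma$ approaches $\mathbf e$ or $\gamma$, and Lebesgue-almost all approach $\gamma$.*

*Proof.* Condition (4.1) gives $g(0)<0$, and Assumption 3 gives $g(1)>0$. So $z_-<0<z_+<1$. Hence $\mathbf e$ is unique, and its Jacobian in (3.1) has positive determinant. By Lemma 2.1, every $\omega$-limit set in question is an invariant set of (3.1) in $Q=[0,1]^2$.

*No interior trajectory of (2.1) or (3.1) has $\Omega\subset\partial Q$.* The complete orbits in $\partial Q$ form a path
$$\mathbf p_1=(0,1)\ \longrightarrow\ \mathbf p_2=(0,0)\ \longrightarrow\ \mathbf p_3=(1-1/R,0).$$
If $\Omega$ lay in this path, the last $\mathbf p_j$ in $\Omega$ would be an attractor in $\Omega$, so $\Omega=\{\mathbf p_j\}$. But near $\mathbf p_1,\mathbf p_2,\mathbf p_3$, respectively, the quantities $1-z_S$, $y_1$, $z_S$ have logarithmic derivatives close to
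$$c_D,\qquad \delta_1(R-1),\qquad 2r_1(1-1/R)-c_D-\kappa.$$
All three are positive, so convergence to $\mathbf p_j$ is impossible.

*The planar dynamics.* The point $\mathbf e$ is either attracting or repelling. This is clear if $T_+\ne0$. If $T_+=0$, its eigenvalues are imaginary, and by Theorem 3.2 the local return map has no nontrivial fixed point.

By the Poincaré–Bendixson theorem, the limit set of an interior orbit that is neither $\{\mathbf e\}$ nor a wave must therefore consist of boundary equilibria and orbits converging to them. Such a set lies in $\partial Q$, which we have excluded.

If $T_+\le0$, Theorem 3.2 excludes waves. So $\mathcal A=\{\mathbf e\}$ is an attractor with basin $(0,1)^2$. If $T_+>0$, then $\mathbf e$ is a source and a wave $\gamma$ must exist. By Theorem 3.2, $\mathcal A=\gamma$ is an attractor with basin $(0,1)^2\setminus\{\mathbf e\}$.

*The full system.* If $\Omega$ meets the basin of $\mathcal A$, then $\Omega\cap\mathcal A$ is a nonempty attractor in $\Omega$, so $\Omega=\mathcal A$. Otherwise $\Omega\subset\partial Q\cup\{\mathbf e\}$, and connectedness gives $\Omega=\{\mathbf e\}$.

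The Jacobian of (2.1) at $\mathbf e$ is block triangular. Besides the two planar eigenvalues, it has the negative eigenvalues $\delta_i(R_i/R-1)$ for $i\ne1$ and $-|c_i-c_D|$ for $i\in[n]$. When $T_+>0$, the stable manifold of $\mathbf e$ has codimension two and hence measure zero. ∎

## 5. Existence of multiple waves

Fix $q,\beta_i,\delta_i$ and $z_i^*$ with $qR<1<R$. We will choose the behavioral parameters and the leaf. Each $c_i$ is then placed on the side of $c_D$ prescribed by $z_i^*$.

Dominant viruses with the same $\delta_i$ and $r_i$ enter (2.2) only through the sum of their $\eta_i$. We may therefore take $\mathcal M=[m]$ and $\delta_1<\dots<\delta_m$.

### 5.1. Reduction to a function of one variable

For positive $A_0,\dots,A_m$, define the strictly convex function
$$V(u)=\sum_{i=1}^mA_ie^{\delta_iu}-A_0u$$
and the integrals
$$I_0(h)=\int_{\mathbb R}(h-V)_+^{3/2}\,du,\qquad I_i(h)=\int_{\mathbb R}e^{\delta_iu}(h-V)_+^{1/2}\,du\quad(i\in[m]).$$
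For real $\mu_1,\dots,\mu_m$, put
$$N(h)=\sum_{i=1}^m\mu_iI_i(h)-I_0(h).$$
The next result allows the $\mu_i$ to have arbitrary signs, although the parameters of the model must be positive.

**Proposition 5.1.** *Let $qR<1<R$. Suppose that $N$ takes nonzero values of alternating sign at points $h_0<\dots<h_p$, with $N(h_p)<0$. Then, for a nonempty open set of positive $(r,c_D,\kappa,\eta)$, the leaf $\Sigma_\eta$ carries $p$ nested hyperbolic limit cycles, of which $\lceil p/2\rceil$ are stable.*

*Proof.* Since $N(h_0)\neq0$, we have $h_0>\min V$. Set
$$B=R(1-q),\qquad z_0=\frac{R-1}{B}\in(0,1),\qquad \zeta=z_0(1-z_0),\qquad K=\frac{2\zeta}{3B}.$$
Let $v_0=\ln\frac{z_0}{1-z_0}$, and define $\Psi$ by
$$\Psi(v_0)=0,\qquad \Psi'(v)=1-Rw(z)=B(z-z_0).$$
Then $\Psi$ is strictly convex and tends to infinity as $|v|\to\infty$.

For small $\nu,\epsilon>0$, choose
$$\kappa=\epsilon,\qquad c_D=\nu A_0,\qquad \eta_i=\epsilon\Big(\frac{\zeta A_i}{A_0}-\frac{\nu K\mu_i}{\delta_i}\Big),\qquad r_i=\frac{\nu A_i\delta_i}{2\eta_i}.\tag{5.1}$$
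These are positive when $\nu$ is small. The function $Y(u)=\epsilon^{-1}\sum_i\eta_ie^{\delta_iu}$ does not depend on $\epsilon$, and (2.2) becomes
$$\dot u=-\Psi'(v)-\epsilon\,(1-\Psi'(v))\,Y(u),\qquad \dot v=\nu V'(u)-\epsilon(1-z).$$

For $\epsilon=0$, this system conserves $H=\nu V+\Psi$. For $h>\min V$, the compact convex set $E_h=\{H\le\nu h\}$ is bounded by a periodic orbit. For small $\epsilon$, the change of $H$ over one revolution is $\epsilon M(h)+O(\epsilon^2)$, in $C^1$ on compact intervals. By the divergence theorem,
$$M(h)=\iint_{E_h}\big[z(1-z)-(1-\Psi'(v))\,Y'(u)\big]\,du\,dv.$$

Integrating first in $v$ shows that $\Psi'(v)$ times any continuous function of $u$ has integral zero over $E_h$. Integrating first in $u$ shows the same for $V'(u)$. Furthermore,
$$z(1-z)=\zeta+\frac{1-2z_0}{B}\Psi'-(z-z_0)^2,\qquad Y'=\zeta+\frac\zeta{A_0}V'-\nu K\sum_i\mu_ie^{\delta_iu}.$$
Therefore
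$$M(h)=\iint_{E_h}\Big[\nu K\sum_i\mu_ie^{\delta_iu}-(z-z_0)^2\Big]du\,dv.\tag{5.2}$$

Substitute $v=v_0+\sqrt{2\nu/(B\zeta)}\,\xi$. As $\nu\to0$, we have $\Psi/\nu\to\xi^2$ and $(z-z_0)^2/\nu\to3K\xi^2$, locally uniformly. The rescaled domains stay bounded by convexity. Dominated convergence gives
$$\frac{M(h)}{\nu K\sqrt{2\nu/(B\zeta)}}\longrightarrow\iint_{V+\xi^2\le h}\Big[\sum_i\mu_ie^{\delta_iu}-3\xi^2\Big]du\,d\xi=2N(h).$$
Fix $\nu$ so small that $M(h_j)$ has the sign of $N(h_j)$ for every $j$.

Adding $a$ to $\mu_1$ leaves $H$ unchanged and adds $aW$ to $M$, where $W(h)=\nu K\iint_{E_h}e^{\delta_1u}\,du\,dv>0$. By Sard's theorem, we can take $a$ arbitrarily small with $-a$ a regular value of $M/W$. We may thus assume that all zeros of $M$ in $[h_0,h_p]$ are simple.

Each interval $(h_{j-1},h_j)$ then contains a zero at which $M'$ has the sign of $M(h_j)$. For small $\epsilon$, the implicit function theorem gives a hyperbolic limit cycle near each of the corresponding ovals. It is stable when $M'<0$, that is, for $j=p,p-2,\dots$. These cycles lie in the region $s=1-\epsilon Y>0$. Being hyperbolic, they persist under small changes of $(r,c_D,\kappa,\eta)$. ∎

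### 5.2. Arbitrary healing rates

**Theorem 5.2.** *Consider system (2.1) under Assumptions 1–3, with $m$ distinct dominant healing rates. For a nonempty open set of $(r,c_D,\kappa,\eta)$, the leaf $\Sigma_\eta$ carries at least $m$ nested hyperbolic limit cycles.*

*Proof.* Take $A_0=\dots=A_m=1$. The substitution $\xi=e^{\delta_mu}/h$ gives
$$I_i(h)=\frac{h^{1/2+\delta_i/\delta_m}}{\delta_m}\int_0^\infty\xi^{\delta_i/\delta_m-1}\,(1-V/h)_+^{1/2}\,d\xi\qquad(i\in[m]).$$
As $h\to\infty$, we have $V/h\to\xi$ pointwise. Since $V-\frac12e^{\delta_mu}$ is bounded below, $(1-V/h)_+\le(2-\xi/2)_+$ for large $h$. The integral therefore has a finite positive limit.

Also $V\le m+h/2$ on $[-h/2,0]$, so $I_0(h)\ge\frac h2(\frac h2-m)^{3/2}$ for $h>2m$. Thus each function in the list $I_1,\dots,I_m,I_0$ is negligible compared with the next as $h\to\infty$.

Start with $(-1)^{m-1}I_1$ and any $h_0>\min V$. Add the remaining functions in order, with coefficients of alternating sign. At each step, choose the coefficient small enough to preserve the signs at the existing test points. Then choose a larger test point at which the new term dominates. This produces $m+1$ alternating values, the last of them negative, and a negative coefficient of $I_0$. Divide by the absolute value of that coefficient and apply Proposition 5.1. ∎

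Together with Theorem 3.2, this answers the question posed in the introduction.

**Corollary 5.3.** *Fix $q,\beta_i,\delta_i,z_i^*$ with $qR<1<R$. Every leaf carries at most one wave for every choice of behavioral parameters if and only if all dominant viruses have the same healing rate.*

### 5.3. Well-separated healing rates

When the healing rates are far apart, $N$ approaches a spline with one knot for each virus. The next lemma shows that each new knot can add two sign changes.

**Lemma 5.4.** *For every $m\ge2$, there are knots $0=k_1<\dots<k_m$, real numbers $\alpha_i$, and points $0<h_0<\dots<h_{2m-1}$ such that*
$$\Phi(h)=\sum_{i=1}^m\alpha_i(h-k_i)_+^{3/2}-h^{5/2}$$
*satisfies $(-1)^j\Phi(h_j)>0$ for every $j$.*

*Proof.* We use induction, with the additional requirement that $k_m$ is a zero of $\Phi$ lying strictly between two consecutive test points.

For $m=2$, take
$$\Phi(h)=h^{3/2}+3(h-1)_+^{3/2}-h^{5/2}.$$
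This function is positive on $(0,1)$ and vanishes at $1$. For $h>1$ it has the sign of $9(h-1)-h^3$. Its signs at $\frac12,\frac{11}{10},2,3$ are $+,-,+,-$.

For the inductive step, write $k=k_m\in(h_j,h_{j+1})$, and let $\sigma=\pm1$ be the sign of $\Phi(h_{j+1})$. For small $\tau>0$, put
$$\psi(h)=\frac{(h-k)_+^{3/2}-(h-k-\tau)_+^{3/2}}{\tau},\qquad \tilde\Phi=\Phi-\sigma\tau^{1/4}\psi+\alpha h^{3/2},$$
where $\alpha$ is chosen so that $\tilde\Phi(k+\tau)=0$. Then $\tilde\Phi$ has the required form, with one new knot $k+\tau$.

Since $\Phi$ is $C^1$ and $\Phi(k)=0$, we have $\Phi=O(\tau)$ on $[k,k+2\tau]$. The values of $\psi$ at $k,k+\tau,k+2\tau$ are $0$, $\tau^{1/2}$ and $(2^{3/2}-1)\tau^{1/2}$. Hence $\alpha k^{3/2}=\sigma\tau^{3/4}+O(\tau)$, and
$$\tilde\Phi(k)=\sigma\tau^{3/4}+O(\tau),\qquad \tilde\Phi(k+2\tau)=\sigma(2-2^{3/2})\tau^{3/4}+O(\tau).$$
Also $0\le\psi(h)\le\frac32h^{1/2}$, so $\tilde\Phi\to\Phi$ at the old test points as $\tau\to0$.

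For small $\tau$, the old signs are preserved, and the signs at $h_j<k<k+2\tau<h_{j+1}$ are $-\sigma,\sigma,-\sigma,\sigma$. Insert $k$ and $k+2\tau$ as test points. The new knot is a zero lying between them, which completes the induction. ∎

Our second main result gives one stable wave for each healing rate.

**Theorem 5.5.** *For every $m\ge2$ there is a constant $L_m$, depending only on $m$, with the following property. Consider system (2.1) under Assumptions 1–3, and suppose that the distinct dominant healing rates satisfy $\delta_{i+1}\ge L_m\delta_i$ for $1\le i<m$. Then, for a nonempty open set of $(r,c_D,\kappa,\eta)$, the leaf $\Sigma_\eta$ carries at least $2m-1$ nested hyperbolic limit cycles, at least $m$ of them stable.*

*Proof.* Take the data of Lemma 5.4 and choose $k_{m+1}>h_{2m-1}$. With $L=\min_i\delta_{i+1}/\delta_i$, set
$$A_0=\frac{\delta_1}L,\qquad A_i=k_{i+1}-k_i,\qquad \mu_i=\frac35(\alpha_1+\dots+\alpha_i)\frac{A_i\delta_i}{A_0}.$$
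Fix $h\in(0,k_{m+1})$, and consider any sequence of healing rates along which $L\to\infty$.

For $L>1/A_1$ we have $V'(0)>0$. By convexity, $V(u)\ge V(0)=k_{m+1}>h$ for $u\ge0$. Only $u<0$ contributes to the integrals, and $V>0$ there.

In $I_i$, substitute $\xi=e^{\delta_iu}\in(0,1)$. Then
$$V=\sum_{j=1}^mA_j\xi^{\delta_j/\delta_i}-\frac{A_0}{\delta_i}\ln\xi\ \longrightarrow\ k_i+A_i\xi.$$
Bounded convergence gives
$$A_i\delta_iI_i(h)\longrightarrow\int_0^1A_i(h-k_i-A_i\xi)_+^{1/2}d\xi=\frac23\Big[(h-k_i)_+^{3/2}-(h-k_{i+1})_+^{3/2}\Big].$$

In $I_0$, substitute $\xi=-A_0u>0$. Then $V\ge\xi$ and $V\to\xi$, so
$$A_0I_0(h)\longrightarrow\int_0^h(h-\xi)^{3/2}d\xi=\frac25h^{5/2}.$$

Summation by parts now gives $A_0N(h)\to\frac25\Phi(h)$. The sequence was arbitrary, so there is $L_m$ such that $(-1)^jN(h_j)>0$ for all $j$ whenever $L\ge L_m$. Apply Proposition 5.1 with $p=2m-1$. ∎

**Remark 5.6** (Epidemiological interpretation). The parameters (5.1) describe weak coordination, low prevalence and high perceived risk. As $\nu\to0$, we have $r_i/r_j\to\delta_i/\delta_j$, so shorter infections are the more feared. In particular, the two-virus examples can be chosen to satisfy the ordering $r_1<r_2$ assumed in [3].

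## 6. Stability of continua of coexistence waves

A hyperbolic wave continues to nearby leaves. With several dominant viruses, it thus belongs to a continuum of coexistence waves, the periodic counterpart of the lines of equilibria in [3]. We now show that stable waves are seen in the full system, and remain visible for a long time when the tie is only approximate.

**Proposition 6.1.** *Consider system (2.1) under Assumptions 1 and 2. Let $\gamma\subset\Sigma_\eta$ be a hyperbolic stable wave, and let $\mathcal W$ be a neighborhood of $\gamma$ in $\Gamma$. There are a nonempty open set $\mathcal O\subset\operatorname{int}\Gamma$ and constants $t_0,\varepsilon_0>0$ such that:*

*i) Every trajectory from $\mathcal O$ stays in $\mathcal W$ and approaches a wave.*

*ii) If each $\beta_i$ is changed by at most $\varepsilon\le\varepsilon_0$, every trajectory from $\mathcal O$ stays in $\mathcal W$ for $0\le t\le t_0/\varepsilon$.*

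*Proof.* Choose a thin closed annulus $\mathcal K$ around $\gamma$ in the $(u,v)$-plane, on whose boundary (2.2) points strictly inward. By hyperbolicity, we can arrange that for all nearby leaves the only nonempty compact invariant set in $\mathcal K$ is the continuation of $\gamma$.

Keep the unperturbed $R_i$, $R$ and $\mathcal M$. Along a trajectory, let $\dot u=Rs\,w(z_S)-1$ and $\eta_i(t)=y_ie^{-\delta_iu}$ for $i\in\mathcal M$. Let $\mathcal O$ consist of the interior states for which:

- $u(0)$ can be chosen with $(u(0),v(0))\in\operatorname{int}\mathcal K$ and $\eta(0)$ close to $\eta$;
- $y_i(0)$ is small for $i\notin\mathcal M$;
- each $z_i(0)$ is close to $z_i^*$, so that $\int_0^\infty|z_i-z_i^*|\,dt$ is small.

Identity (2.3) holds with an additional error $O(\varepsilon)$. If $t_0$ is small, $\eta(t)$ therefore stays close to $\eta$ for $t\le t_0/\varepsilon$. For $i\notin\mathcal M$ and small $\varepsilon_0$, the additional error is absorbed by the negative constant in (2.3). So $y_i(t)$ is at most a fixed multiple of $y_i(0)$ while $(u,v)\in\mathcal K$.

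Thus $(u,v)$ solves (2.2) up to a uniformly small error and cannot leave $\mathcal K$ during this time. If $\mathcal K$ is thin enough and the errors are small enough, the state stays in $\mathcal W$. This proves ii).

For $\varepsilon=0$, these bounds hold for all $t\ge0$. By Lemma 2.1, the limit set is a compact invariant subset of $\mathcal K$ on a nearby leaf, and so is a wave. ∎

## 7. Examples

The following values are obtained directly from (3.2).

**The oscillating examples of [3].** Take $\beta=(0.8,0.8)$, $\delta=(0.1,0.1)$, $r=(1.1,1.1)$, $c=(0.2,0.3)$, $c_D=\kappa=1$ and $q=0.1$. Then $m=1$, $qR=0.8$, and
$$(z_-,z_+)\approx(0.103,\,0.808),\qquad (T_-,T_+)\approx(-0.533,\,0.037).$$
Changing $\beta_1$ to $0.9$ gives $qR=0.9$ and $(T_-,T_+)\approx(-0.699,\,0.016)$. In both cases, Theorem 3.2 shows that a wave must be stable and unique on its leaf. Condition (4.1) fails here, so the evidence for existence remains the simulations in [3].

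**The example of [5].** The model of [5] is (3.1) with $q=0$ and $\kappa=2$. Its Example 1 has $b=3$, $\delta=1$ and $c_D=2$. Then
$$T(z)=(2z-1)(2-z),\qquad g(\tfrac12)=\frac{9-\rho}{2\rho},$$
and (4.1) reads $\rho>6$. By the planar part of the proof of Theorem 4.1, the interior equilibrium attracts all of $(0,1)^2$ for $6<\rho\le9$. For $\rho>9$, a unique cycle attracts every other interior point. This agrees with the simulations in [5] at $\rho=8$ and $\rho=9.5$.

**A center.** Take $q=\frac12$, $\kappa=1$, $b=0.4$, $\delta=0.1$, $\rho=3.8$ and $c_D=2$. Then $19g=-T=z^2-1.2z+0.3$. By (3.5), the system has a first integral, and the equilibrium at $z_+=0.6+\sqrt{0.06}$ is a center. So case iii) of Theorem 3.2 does occur when $qR>1$.

## 8. Conclusion

We studied the limit cycles of a competitive SIS model with socially reinforced distancing. If the dominant viruses share a healing rate, each leaf has at most one limit cycle. If $qR<1<R$, any difference among their healing rates allows this uniqueness to fail. In the same regime, $m$ sufficiently separated rates allow $m$ stable waves on one leaf, for suitable behavioral parameters.

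Several questions remain. First, we have no upper bound for $m\ge2$, and we do not claim that $2m-1$ is optimal. Second, our construction is perturbative, and we have not estimated $L_m$ or the size of the parameter sets. Third, the multiplicity results do not cover $qR\ge1$. Finally, it would be interesting to know whether mutation between the viruses can keep several waves stable without an exact tie.

## Appendix

**Further Reading.** For replicator equations, see [8]. For limit cycles and Melnikov functions, see [12]. For uniqueness criteria, see [1, 11, 16].

## References

[1] M. J. Álvarez, A. Gasull and R. Prohens, *Limit cycles for two families of cubic systems*, Nonlinear Anal., 75 (2012).

[2] H. J. Bremermann and H. R. Thieme, *A competitive exclusion principle for pathogen virulence*, J. Math. Biol., 27 (1989), pp. 179–190.

[3] B. Catalano, K. Paarporn and S. Gracy, *Analysis of a competitive bivirus SIS epidemic model with game theoretic social distancing*, arXiv:2605.04340, 2026.

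[4] C. Conley, *Isolated Invariant Sets and the Morse Index*, CBMS Regional Conf. Ser. in Math. 38, AMS, 1978.

[5] K. Frieswijk, L. Zino, M. Ye, A. Rizzo and M. Cao, *A mean-field analysis of a network behavioural-epidemic model*, IEEE Control Syst. Lett., 6 (2022); arXiv:2203.04016.

[6] N. Gavish, *An analytically tractable framework for multi-strain epidemics: Resolving algebraic complexity to map oscillatory dynamics*, arXiv:2608.13995, 2026.

[7] M. W. Hirsch, H. L. Smith and X.-Q. Zhao, *Chain transitivity, attractivity, and strong repellors for semidynamical systems*, J. Dynam. Differential Equations, 13 (2001), pp. 107–131.

[8] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press, 1998.

[9] D. Juher, D. Rojas and J. Saldaña, *Saddle-node bifurcation of limit cycles in an epidemic model with two levels of awareness*, arXiv:2210.01649, 2022.

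[10] O. Kogan, M. Khasin, B. Meerson, D. Schneider and C. R. Myers, *Two-strain competition in quasineutral stochastic disease dynamics*, Phys. Rev. E, 90 (2014), 042149.

[11] Y. Kuang and H. I. Freedman, *Uniqueness of limit cycles in Gause-type models of predator-prey systems*, Math. Biosci., 88 (1988), pp. 67–84.

[12] L. Perko, *Differential Equations and Dynamical Systems*, 3rd ed., Springer, 2001.

[13] X. Wang, Y. Park and B. Morsky, *Synchronized disease and behavioural dynamics in weakly coupled populations*, arXiv:2604.14483, 2026.

[14] M. Ye, B. D. O. Anderson and J. Liu, *Convergence and equilibria analysis of a networked bivirus epidemic model*, SIAM J. Control Optim., 60 (2022), pp. S323–S346.

[15] M. Ye, L. Zino, A. Rizzo and M. Cao, *Game-theoretic modeling of collective decision making during epidemics*, Phys. Rev. E, 104 (2021), 024314.

[16] Zhang Zhifen, *Proof of the uniqueness theorem of limit cycles of generalized Liénard equations*, Appl. Anal., 23 (1986), pp. 63–76.
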